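\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem, natbib}
\usepackage[top=1.0in, bottom=1.2in, left=1.2in, right=1.2in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lev}{\operatorname{L}}
\newcommand{\AC}{\operatorname{AC}}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
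\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate,1]{label={(\alph*)}}

\title{An Exhaustive Hierarchy of Calibration: \\ One List for Classification and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Notions of calibration have been proposed in great variety, and their relations have been worked out one pair at a time. We show that the notions that survive natural changes of the outcome can be listed in full. The changes are label noise for nominal outcomes, increasing transformations and observation error for real-valued outcomes, and smooth changes of coordinates for multivariate outcomes. In all three settings, every weakly closed notion that is preserved by these changes and is given by moment equations belongs to one and the same countable hierarchy. Its levels are indexed by $0 \leq s \leq r \leq \infty$. Level $(r,s)$ requires that all predicted means are calibrated to polynomial order $r$, and that the outcome is exchangeable with an ensemble of $s$ draws from the forecast. The result extends to notions given by inequalities, unless they fix the sign of a leading error term. In particular, the invariant extensions of binary calibration form a single chain that ends in auto-calibration. Two explicit sequences of examples identify the level of any notion, and the level that a given check generates can be found by differentiation.
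\end{abstract}

\section{Introduction} \label{sec:introduction}

A probabilistic forecast is calibrated if the outcomes behave as the forecast says they will. For a binary outcome there is essentially one way to make this precise. For any richer outcome the direct generalization, auto-calibration, is hard to check, and many weaker notions are in use. \citet{Resin2026} arrange the most popular of them in hierarchies for classification and regression, building on \citet{Gneiting2013} and \citet{Gneiting2023}. Such hierarchies describe the implications among notions that have already been proposed. They do not say which other notions exist. Indeed, \citet{Derr2025} report that they abandoned the search for an exhaustive list, and Resin et al.\ concur.

In this paper we obtain such a list by starting from a principle of invariance. Two observations of \citet[Sections 3.2 and 3.3]{Resin2026} point the way. First, the standard notions for real-valued outcomes do not depend on the scale of measurement. Second, a notion can be made independent of the labeling of classes by imposing it under all permutations, which they call full calibration, though this device has no evident counterpart for continuous outcomes. We reverse the perspective and ask for \emph{all} notions that are preserved when the forecast and the outcome undergo the same change. We call these notions stable.

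The answer is Theorem \ref{thm:main}, and it is the same for nominal, real-valued, and multivariate outcomes. Every stable notion that treats opposite errors alike is one of the levels $\Lev(r,s)$ in Figure \ref{fig:hierarchy}. No functional form is assumed: a notion is simply a set of joint laws of forecast and outcome. The theorem has three notable consequences.
\begin{itemize}
\item The stable notions that extend ordinary binary calibration form a single chain. They differ only in the size of the ensemble with which the outcome must be exchangeable.
\item For continuous forecasts on the real line there is a continuum of scale-free notions given by moment equations. In dimension two and higher, only the countably many levels are coordinate-free.
\item Any continuous moment check for nominal outcomes, once imposed under all label noise, turns into a level that can be computed from a curl. Unless the curl is a polynomial, the level is auto-calibration.
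\end{itemize}

Several levels are known individually. Level $(m,m)$ is the exchangeability criterion of \citet{Brocker2011} for an ensemble sampled from the forecast, and level $(m+1,m)$ is the exact, covariate-free case of the low-degree multicalibration of \citet{Gopalan2022}. The idea of imposing a univariate check on many transformations of the outcome underlies pre-rank functions \citep{Allen2024} and the strong calibration of \citet{Cockayne2022}, who show that it implies marginal calibration. These papers study particular notions. To our knowledge, no earlier result shows that a family of notions is exhaustive.

Our approach has precedents in other areas. Classification by invariance under Markov kernels goes back to the characterization of the Fisher metric by \citet{Cencov1982}, and \citet{Bauer2016} prove an analogue for diffeomorphisms. The algebra behind the two indices is that of \citet[Section 3]{Arnold2006}, who determine the finite-dimensional affine-invariant spaces of polynomial differential forms. The replacement of noise by deterministic maps is in the spirit of \citet{Dvoretzky1951}. What has to be shown here is that an arbitrary stable notion, which need not be linear, polynomial, or finite-dimensional, is governed by this algebra.

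Section \ref{sec:notions} defines stable notions and the hierarchy. Section \ref{sec:main} states and proves the main result, Section \ref{sec:extant} locates familiar checks in the hierarchy, and Section \ref{sec:discussion} concludes. Some proofs are in Appendix \ref{app:proofs}, and the examples are verified in Appendix \ref{app:examples}.

\section{Notions of calibration} \label{sec:notions}

We use the prediction space setting of \citet{Gneiting2013} and write $\Q$ for the joint law of a random forecast $F$ and an outcome $Y \in \cY$. The forecast corresponds to a probability measure $P_F$, with mass function $f$ in the discrete case. For a bounded Borel function $u$ we write $Fu = \int u \, \mathrm{d}P_F$ for the predicted mean of $u(Y)$. The forecast is \emph{auto-calibrated} ($\AC$) if $P_F$ is the conditional law of $Y$ given $F$, and \emph{marginally calibrated} ($\MC$) if $\E \, u(Y) = \E \, Fu$ for all $u$. All spaces of measures carry the topology of weak convergence.

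\subsection{Stable notions in three settings} \label{sec:stable}

A change of the outcome is a Markov kernel $K$, possibly deterministic. It replaces $Y$ by a draw $Y'$ from $K(Y,\cdot)$ and $F$ by the induced forecast $FK = \int K(y,\cdot) \, \mathrm{d}P_F(y)$. We write $\Q^K$ for the law of $(FK,Y')$. By dominated convergence,
\begin{align} \label{eq:kernels}
K_m(y,\cdot) \to K(y,\cdot) \text{ for every } y \quad \Longrightarrow \quad \Q^{K_m} \to \Q^K.
\end{align}
We consider the following settings. In each, $\cD$ denotes the set of all laws $\Q$ with forecasts of the stated type.
\begin{description}
\item[Nominal.] Here $\cY = \{1,\ldots,k\}$ with $k \geq 3$ fixed, and forecasts are arbitrary. All $k \times k$ stochastic matrices are admissible changes.
\item[Real-valued.] Here $\cY = \real$, and forecasts are either arbitrary or required to be continuous. The admissible changes are the compositions of strictly increasing continuous maps and additions of independent bounded noise.
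\item[Multivariate.] Here $\cY = \real^d$ with $d \geq 2$, and forecasts have no atoms. The admissible changes are the smooth diffeomorphisms of $\real^d$. No noise is involved.
\end{description}

We identify a notion of calibration with the set of laws that satisfy it.

\begin{definition} \label{def:stable}
A set $\cN \subseteq \cD$ is a \emph{stable notion} of calibration if
\begin{enumerate}[label=(S\arabic*)]
\item it contains every auto-calibrated law $\Q_0 \in \cD$, and for every such law and $\lambda \in (0,1)$ it contains $\lambda \Q + (1-\lambda)\Q_0$ only if it contains $\Q$;
\item it is convex;
\item it is closed in $\cD$;
\item $\Q \in \cN$ implies $\Q^K \in \cN$ for every admissible $K$.
\end{enumerate}
It is \emph{two-sided} if $\Q' \in \cN$ whenever $\lambda \Q + (1-\lambda)\Q'$ is auto-calibrated for some $\Q \in \cN$ and $\lambda \in (0,1)$.
\end{definition}

In words, auto-calibrated forecasts pass, and a failure cannot be repaired by adding auto-calibrated cases. Pooling two populations that pass, or taking a limit of laws that pass, cannot produce a failure. Finally, a forecast that passes for $Y$ still passes for a recoded or noisily observed version of $Y$, provided it is adjusted accordingly. Two-sidedness says that if an error is tolerated, then so is the opposite error.

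Conditions (S1)--(S3) hold for any system of inequalities $\E \, h(F,Y) \geq 0$ in which the functions $h$ are bounded and continuous and have mean zero under auto-calibration. Any system of moment equations $\E \, h(F,Y) = 0$ that holds under auto-calibration is two-sided.

To move between the settings we use \emph{frames}. A frame consists of a Borel partition $B_1,\ldots,B_k$ of $\cY$, where $k \geq 3$, and probability measures $\nu_i$ with $\nu_i(B_i) = 1$, of the following form. In the nominal setting, $B_i = \{i\}$. In the real-valued setting, $\nu_i$ is uniform on $(t_{i-1},t_i]$ for equally spaced $t_0 < \cdots < t_k$, and the $B_i$ are these intervals, with the first and last extended to half-lines. In the multivariate setting, $B_1,\ldots,B_{k-1}$ are half-open cubes, and each $\nu_i$ is uniform on a cube in $B_i$.

A law $\Q \in \cD$ yields a law $\Q^B$ on $k$ classes by recording the cell of the outcome. A law $R$ on $k$ classes yields $R^\nu \in \cD$ through the kernel $i \mapsto \nu_i$. Clearly $(R^\nu)^B = R$, and by \eqref{eq:kernels} there is a sequence of frames along which
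\begin{align} \label{eq:frames}
(\Q^B)^\nu \to \Q.
\end{align}
Examples with two or three classes are regarded as members of $\cD$ by means of any frame.

\subsection{A hierarchy with two indices} \label{sec:levels}

For bounded Borel functions $u, v$ and $j \geq 1$, let
\begin{align}
a_j(u) & = \E \left[ (u(Y) - Fu) \, (Fu)^{j-1} \right], \label{eq:a} \\
b_j(u,v) & = \E \left[ (v(Y) \, Fu - u(Y) \, Fv) \, (Fu)^{j-1} \right]. \label{eq:b}
\end{align}
We add the law as a superscript when needed.

\begin{definition} \label{def:levels}
Let $0 \leq s \leq r \leq \infty$. The \emph{level} $\Lev(r,s)$ is the set of laws for which $a_j$ vanishes identically for all $j \leq r$ and $b_j$ vanishes identically for all $j \leq s$.
\end{definition}

The definition makes sense on any outcome space. Every Markov kernel $K$ preserves every level, since passing from $\Q$ to $\Q^K$ amounts to replacing $u$ and $v$ by $Ku$ and $Kv$.

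The index $r$ says that the error of each predicted mean is orthogonal to all polynomials of degree less than $r$ in that mean. To interpret $s$, let $X_0, X_1, \ldots$ be an ensemble of independent draws from $P_F$, conditionally on $(F,Y)$. The following result is proved in Appendix \ref{app:proofs}.

\begin{proposition} \label{prop:levels}
Every level is a two-sided stable notion. Moreover,
\begin{enumerate}
\item $\Lev(1,0) = \MC$, and $\Lev(\infty,0)$ holds if, and only if, $\E[u(Y) \mid Fu] = Fu$ for all $u$;
\item $\Lev(m,m)$ holds if, and only if, $b_m \equiv 0$, and this holds if, and only if, $(Y,X_1,\ldots,X_m)$ is exchangeable;
\item $\Lev(m+1,m)$ holds if, and only if, $(Y,X_1,\ldots,X_m)$ and $(X_0,X_1,\ldots,X_m)$ have the same law;
\item $\Lev(\infty,\infty) = \AC$.
\end{enumerate}
\end{proposition}

\begin{figure}[t]
\centering
\fbox{$
\begin{array}{ccccccccccc}
& & & & & & & & & & \AC \\
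& & & & & & & & & & \Downarrow \\
& & & & & & \vdots & & & & \vdots \\
& & & & & & \Downarrow & & & & \Downarrow \\
& & & & \Lev(2,2) & \Leftarrow & \Lev(3,2) & \Leftarrow & \cdots & \Leftarrow & \Lev(\infty,2) \\
& & & & \Downarrow & & \Downarrow & & & & \Downarrow \\
& & \Lev(1,1) & \Leftarrow & \Lev(2,1) & \Leftarrow & \Lev(3,1) & \Leftarrow & \cdots & \Leftarrow & \Lev(\infty,1) \\
& & \Downarrow & & \Downarrow & & \Downarrow & & & & \Downarrow \\
\cD & \Leftarrow & \MC & \Leftarrow & \Lev(2,0) & \Leftarrow & \Lev(3,0) & \Leftarrow & \cdots & \Leftarrow & \Lev(\infty,0)
\end{array}
$}
\caption{All two-sided stable notions of calibration, for nominal, real-valued, and multivariate outcomes alike. The level $\Lev(0,0) = \cD$ imposes no condition. \label{fig:hierarchy}}
\end{figure}

Two sequences of examples separate the levels. In both, $m \geq 0$ is an integer, $I$ is binomial with parameters $m$ and $1/2$, and $g$ denotes the true class probabilities given the variables that generate the forecast.

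\begin{example}[alternating errors] \label{ex:A}
Let $\mathbb{A}_m$ be the law on two classes with
\begin{align*}
f(1) = \frac{I+1}{m+2}, \qquad g(1) = f(1) + \frac{(-1)^I}{m+2}.
\end{align*}
Then $\mathbb{A}_m \in \Lev(r,s)$ if, and only if, $r \leq m$.
\end{example}

\begin{example}[circulating errors] \label{ex:B}
Let $\Theta$ be uniform on $[0,2\pi)$ and independent of $I$. Let $\mathbb{B}_m$ be the law on three classes with
\begin{align*}
f(1) = \frac{I + 2 + \cos\Theta}{m+6}, \qquad f(2) = \frac{2 + \sin\Theta}{m+6}, \qquad g = f + (-1)^I \, \frac{\partial f}{\partial \Theta}.
\end{align*}
Then $\mathbb{B}_m \in \Lev(r,s)$ if, and only if, $s \leq m$.
\end{example}

It follows that Figure \ref{fig:hierarchy} shows all implications between levels:
\begin{align} \label{eq:order}
\Lev(r,s) \subseteq \Lev(r',s') \quad \Longleftrightarrow \quad r \geq r' \text{ and } s \geq s'.
\end{align}

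\section{The hierarchy is exhaustive} \label{sec:main}

\subsection{Main result}

We record two identities that are immediate from \eqref{eq:a} and \eqref{eq:b}:
\begin{align} \label{eq:shift}
a_{j+1}(c + tu) = \sum_{i=0}^j \binom{j}{i} c^{j-i} \, t^{i+1} a_{i+1}(u), \qquad b_j(u,1) = -a_j(u).
\end{align}
The \emph{indices} of a notion $\cN$ are
\begin{align*}
r = \sup \{ j : a_j^\Q \equiv 0 \text{ for all } \Q \in \cN \}, \qquad s = \sup \{ j : b_j^\Q \equiv 0 \text{ for all } \Q \in \cN \},
\end{align*}
where $\sup \emptyset = 0$. By \eqref{eq:shift} and Proposition \ref{prop:levels} (b), we have $s \leq r$, and $\Lev(r,s)$ is the strongest level that $\cN$ implies. In the nominal and multivariate settings, let $\cU$ be the set of Borel functions on $\cY$ with finitely many values. In the real-valued setting, let $\cU$ consist of those that are also nonincreasing and left-continuous. In each case $\cU$ is a convex cone that contains all constants.

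\begin{theorem} \label{thm:main}
Let $\cN$ be a stable notion with indices $(r,s)$ in any of the three settings. The following are equivalent.
\begin{enumerate}
\item $\cN = \Lev(r,s)$.
\item $\cN$ is two-sided.
\item Either $r = \infty$, or $a_{r+1}^\Q(u)$ attains both positive and negative values as $\Q$ ranges over $\cN$ and $u$ over $\cU$.
\end{enumerate}
In the nominal and multivariate settings, these statements hold whenever $r$ is even.
\end{theorem}

Thus a stable notion can lie outside the hierarchy only by fixing the sign of the first error term $a_{r+1}$ that it does not force to vanish.

\begin{corollary} \label{cor:main}
Let $\cN$ be a stable notion.
\begin{enumerate}
\item If $\cN$ is two-sided, and in particular if it is given by moment equations, then $\cN = \Lev(r,s)$ with $r = \inf\{m : \mathbb{A}_m \in \cN\}$ and $s = \inf\{m : \mathbb{B}_m \in \cN\}$.
\item Suppose that $\cN$ extends binary calibration, in the sense that it implies $\Q(Y \in B \mid P_F(B)) = P_F(B)$ for all single classes, half-lines, or cubes $B$, according to the setting. Then $\cN$ is a member of the chain
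\begin{align*}
\Lev(\infty,0) \Leftarrow \Lev(\infty,1) \Leftarrow \Lev(\infty,2) \Leftarrow \cdots \Leftarrow \AC.
\end{align*}
\item In the nominal and multivariate settings, either $\cN = \cD$ or $\cN$ implies marginal calibration.
\item If $\cN$ is two-sided, then membership in $\cN$ is determined by the law of $(Y,X_1,\ldots,X_m)$ if, and only if, $r \leq m$. Hence exactly $(m+1)(m+2)/2$ two-sided stable notions can be checked with an ensemble of size $m$.
\end{enumerate}
\end{corollary}

Parts (b) and (c) do not assume two-sidedness. The corollary is derived in Appendix \ref{app:proofs}. Before proving the theorem, we show that its hypotheses are needed.

\begin{example}[one-sided notions] \label{ex:onesided}
For $c > 0$, require that $|b_1(u,v)| \leq c \, (a_2(u) + a_2(v))$ for all $u$ and $v$. This implies $a_2 \geq 0$, so it tolerates underconfidence but not overconfidence. These notions are stable and pairwise distinct. Hence no countable list can include the stable notions that fail (c).
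\end{example}

\begin{remark} \label{rem:axioms}
In the nominal setting, each of the following notions satisfies (c) and three of the four conditions in Definition \ref{def:stable}, but is not a level. Requiring that the law of $Y$ be within total variation distance $1/2$ of $\E \, P_F$ violates (S1). The union of $\Lev(2,0)$ and $\Lev(1,1)$ violates (S2). Requiring $f(Y) > 0$ almost surely violates (S3).

Noise cannot be omitted on the real line. For continuous forecasts, the equations $\E \, F(Y)^\gamma = 1/(\gamma+1)$, where $\gamma > 0$, give a continuum of two-sided notions that satisfy (S1)--(S3) and are preserved by increasing maps. By the theorem, there is no such coordinate-free continuum in higher dimensions.
\end{remark}

\subsection{From regression to classification} \label{sec:reduction}

For the rest of Section \ref{sec:main}, fix a stable notion $\cN$ with indices $(r,s)$ and a frame with $k = n+1$ cells. The set $\cN_\nu = \{R : R^\nu \in \cN\}$ of laws on $k$ classes satisfies (S1)--(S3), because $R \mapsto R^\nu$ is affine and continuous and preserves auto-calibration.

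A \emph{staircase} is a vector $u \in \cU^n$ such that $c_{j-1} \leq u_j \leq c_j$ for some constants $0 = c_0 < c_1 < \cdots < c_n = 1$. It defines a kernel from $\cY$ to $\{1,\ldots,k\}$ that sends $y$ into $\{1,\ldots,j\}$ with probability $u_j(y)$. We write $\Q^u$ for the resulting law on $k$ classes.

\begin{lemma} \label{lem:transfer}
If $\Q \in \cN$ and $u$ is a staircase, then $\Q^u \in \cN_\nu$.
\end{lemma}

This lemma is the only place where (S4) is used. It is immediate in the nominal setting. On the real line, the staircase is encoded in the distribution of the noise. In $\real^d$, a random diffeomorphism scatters small cubes independently and so imitates noise. The details are in Appendix \ref{app:proofs}.

The next lemma shows that the cone $\cU$ is large enough.

\begin{lemma} \label{lem:extension}
Fix $\Q$. If $a_j(U) = 0$ for all $U \in \cU$, then $a_j \equiv 0$. If $b_j(U+V,V) = 0$ for all $U,V \in \cU$, then $b_j \equiv 0$.
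\end{lemma}

\begin{proof}
For $U_1, U_2 \in \cU$, the polynomial $t \mapsto a_j(U_1 + tU_2)$ vanishes for $t \geq 0$, and hence at $t = -1$. So $a_j$ vanishes on the linear space $\cU - \cU$. The same argument in two variables applies to $b_j$. Now let $\mu$ be the sum of $\E \, P_F$ and the law of $Y$. On uniformly bounded sets of functions, $a_j$ and $b_j$ are Lipschitz with respect to $L^1(\mu)$. Every bounded Borel function is the $L^1(\mu)$ limit of a uniformly bounded sequence in $\cU - \cU$, and the claim follows.
\end{proof}

\subsection{Calibration checks as vector fields} \label{sec:fields}

We describe a forecast on $k$ classes by the vector $x \in \real^n$ of cumulative probabilities $x_j = f(1) + \cdots + f(j)$, and set $x_0 = 0$ and $x_k = 1$. These vectors form a simplex $\Delta$. The outcome $y$ is coded by the vector $\chi(y)$ with entries $\chi_j(y) = \one(y \leq j)$. A \emph{field} is a continuous map $\omega$ from a subset of $\real^n$ to $\real^n$. It defines the check
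\begin{align*}
R(\omega) = \E_R \ip{\omega(x)}{\chi(Y) - x}.
\end{align*}
For $0 < \delta < 1/k$, let $S_\delta \subset \Delta$ be the set of forecasts with $f(y) \geq \delta$ for all $y$. Let $\cT_\delta$ be the set of fields $\omega$ on $S_\delta$ such that $R(\omega) \geq 0$ for every $R \in \cN_\nu$ with forecasts in $S_\delta$. These checks determine the notion.

\begin{lemma} \label{lem:duality}
If $R$ has forecasts in $S_\delta$ and $R(\omega) \geq 0$ for all $\omega \in \cT_\delta$, then $R \in \cN_\nu$.
\end{lemma}

\begin{proof}
We work with finite positive measures $R$ on $S_\delta \times \{1,\ldots,k\}$. Let $\mathcal{C}$ be the closed convex cone of those that are nonnegative multiples of members of $\cN_\nu$. Let $\mu$ be the marginal of $x$ under $R$, and define the $\real^n$-valued \emph{residual} measure $\sigma^R(\mathrm{d}x) = \sum_y (\chi(y) - x) \, R(\mathrm{d}x,\{y\})$. With $\sigma^R_0 = \sigma^R_k = 0$,
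\begin{align} \label{eq:residual}
R(\mathrm{d}x,\{y\}) = f(y) \, \mu(\mathrm{d}x) + \sigma^R_y(\mathrm{d}x) - \sigma^R_{y-1}(\mathrm{d}x).
\end{align}
The first term defines an auto-calibrated measure $A_\mu$. If $R$ and $R'$ have the same residual, then $R + A_{\mu'} = R' + A_\mu$. By (S1) and (S2), membership in $\mathcal{C}$ therefore depends on the residual only.

Every $\real^n$-valued measure $\sigma$ on $S_\delta$ is the residual of a positive measure $R_\sigma$, namely, the one given by \eqref{eq:residual} with $\mu = \delta^{-1} \sum_j |\sigma_j|$. Let $W = \{\sigma^R : R \in \mathcal{C}\}$, which is a convex cone. Suppose that $\sigma^m \in W$ converges weak$^*$ to $\sigma$. The sequence is bounded in total variation, so a subsequence of $R_{\sigma^m} \in \mathcal{C}$ converges weakly. The limit lies in $\mathcal{C}$ and has residual $\sigma$. Hence $W$ is weak$^*$ sequentially closed.

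In the dual of a separable Banach space, a convex set with this property is weak$^*$ closed, by the Krein--\v{S}mulian theorem \citep[Section V.12]{Conway1990}. By the Hahn--Banach theorem, a residual outside $W$ thus has a negative integral against some field in $\cT_\delta$.
\end{proof}

Next we relate fields to levels. For a polynomial field $\omega$, a law $\Q$, and a vector $u$ of $n$ bounded functions, let
\begin{align*}
[\omega;u] = \E \ip{\omega(Fu)}{u(Y) - Fu}.
\end{align*}
On $k$ classes we have $R(\omega) = [\omega;\chi]$. By Euler's identity, a homogeneous polynomial field $\omega_j$ of degree $j$ splits as
\begin{align} \label{eq:split}
\omega_j = \nabla p_j + \kappa_j, \qquad p_j(x) = \frac{\ip{\omega_j(x)}{x}}{j+1}, \qquad \ip{\kappa_j(x)}{x} = 0,
\end{align}
where $\kappa_0 = 0$. This is the Koszul decomposition used by \citet{Arnold2006}.

\begin{lemma} \label{lem:algebra}
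If $a_{j+1} \equiv 0$, then $[\nabla p_j;u] = 0$ for all $u$. If $b_j \equiv 0$, then $[\kappa_j;u] = 0$ for all $u$.
\end{lemma}

\begin{proof}
Powers of linear forms span the homogeneous polynomials of a given degree. For $p_j(x) = \ip{\lambda}{x}^{j+1}$ we have $[\nabla p_j;u] = (j+1) \, a_{j+1}(\ip{\lambda}{u})$, which proves the first claim. For the second, it suffices by linearity to take $\omega_j(x) = \ip{\lambda}{x}^j \lambda'$. Then
\begin{align*}
\kappa_j(x) = \frac{j}{j+1} \ip{\lambda}{x}^{j-1} \left( \ip{\lambda}{x} \lambda' - \ip{\lambda'}{x} \lambda \right), \qquad [\kappa_j;u] = \frac{j}{j+1} \, b_j(\ip{\lambda}{u}, \ip{\lambda'}{u}),
\end{align*}
and the claim follows.
\end{proof}

\begin{definition} \label{def:type}
Let $\omega = (\omega^1,\ldots,\omega^n)$ be a field on an open convex set. Its \emph{curl} is the array $\partial_i \omega^l - \partial_l \omega^i$, in the sense of distributions. Let $s(\omega)$ be the least integer $s \geq 0$ such that all entries of the curl are polynomials of degree less than $s$, and let $s(\omega) = \infty$ if there is none. The zero polynomial has degree $-\infty$. Let $r(\omega) = \max\{s(\omega), \deg \ip{\omega(x)}{x}\}$ if $\omega$ is a polynomial, and $r(\omega) = \infty$ otherwise.
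\end{definition}

\begin{lemma} \label{lem:annihilate}
Let $\omega$ be a field on an open convex set $O \subset \Delta$ with $r(\omega) \leq r'$ and $s(\omega) \leq s'$, where $s' \leq r'$. Then $R(\omega) = 0$ for every $R \in \Lev(r',s')$ with forecasts in a compact subset of $O$. If $r' < \infty$, then $\omega$ has degree at most $r'$.
\end{lemma}

\begin{proof}
If $r' < \infty$, split the homogeneous parts of $\omega$ as in \eqref{eq:split}. Then $p_j = 0$ for $j \geq r'$. For $j > s'$ the field $\kappa_j$ has no curl, so it is the gradient of a homogeneous polynomial, and this polynomial vanishes by Euler's identity. Both claims follow, the first by Lemma \ref{lem:algebra}.

If $r' = s' = \infty$, then $R$ is auto-calibrated and there is nothing to prove.

Let $s' < r' = \infty$. Convolution with a smooth bump function preserves the degree bound on the curl, so by uniform approximation on a slightly smaller domain we may assume that $\omega$ is smooth. Let $\pi$ be its Taylor polynomial of degree $s'$ at some point. Then $R(\pi) = 0$ by Lemma \ref{lem:algebra}. The field $\omega - \pi$ has no curl, so it is the gradient of a smooth function. On compact sets it is therefore a uniform limit of gradients of polynomials, and $R(\omega - \pi) = 0$ by the same lemma.
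\end{proof}

\subsection{Proof of the main result} \label{sec:proof}

The idea is to add so much noise that all forecasts lie near a single point $z$, and to expand a check at this point. Let $\omega \in \cT_\delta$, let $z$ be interior to $S_\delta$, and let $u \in \cU^n$. For small $t > 0$, the vector $z + tu$ is a staircase with values in $S_\delta$. Lemma \ref{lem:transfer} then gives
\begin{align} \label{eq:key}
\E \ip{\omega(z + t \, Fu)}{u(Y) - Fu} \geq 0 \quad \text{for all } \Q \in \cN, \; u \in \cU^n, \text{ and all small } t > 0.
\end{align}
For given $u$, the bound on $t$ is uniform for $z$ in compact subsets of the interior of $S_\delta$.

\begin{lemma} \label{lem:taylor}
Assume statement (c) of Theorem \ref{thm:main}. Let $\omega$ be a smooth field on an open convex set $O$ that satisfies \eqref{eq:key} at every $z \in O$. Then $r(\omega) \leq r$ and $s(\omega) \leq s$.
\end{lemma}

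\begin{proof}
Fix $z \in O$, and let $\omega_j = \nabla p_j + \kappa_j$ be the homogeneous terms in the Taylor series of $x \mapsto \omega(z+x)$ at the origin. We claim that
\begin{align} \label{eq:claim}
p_j = 0 \text{ for } j \geq r \qquad \text{and} \qquad \kappa_j = 0 \text{ for } j > s.
\end{align}
Suppose not, and let $j$ be the least degree at which \eqref{eq:claim} fails. By Lemma \ref{lem:algebra}, the terms of lower degree contribute nothing to \eqref{eq:key}. Dividing by $t^j$ and letting $t \downarrow 0$, we obtain
\begin{align} \label{eq:leading}
[\omega_j;u] \geq 0 \quad \text{for all } \Q \in \cN \text{ and } u \in \cU^n.
\end{align}

\emph{Case 1: $j \geq r$ and $p_j \neq 0$.} Choose $x \in (0,\infty)^n$ with $p_j(x) \neq 0$. For $U \in \cU$, the choice $u = Ux$ in \eqref{eq:leading} gives $p_j(x) \, a_{j+1}(U) \geq 0$. Replace $U$ by $1 + tU$. Since $a_1,\ldots,a_r$ vanish, \eqref{eq:shift} yields
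\begin{align*}
0 \leq p_j(x) \, a_{j+1}(1 + tU) = p_j(x) \binom{j}{r} t^{r+1} a_{r+1}(U) + O(t^{r+2}).
\end{align*}
Hence $p_j(x) \, a_{r+1}(U) \geq 0$ for all $\Q \in \cN$ and $U \in \cU$, contrary to (c).

\emph{Case 2: otherwise.} Now $j > s$ and $\kappa_j \neq 0$, while $\nabla p_j$ contributes nothing to \eqref{eq:leading}. Choose $x \in (0,\infty)^n$ and $w \in \real^n$ with $\ip{\kappa_j(x)}{w} = 1$. The identity $\ip{\kappa_j(\alpha x + \beta w)}{\alpha x + \beta w} = 0$ shows that
\begin{align*}
\ip{\kappa_j(\alpha x + \beta w)}{x} = -\beta \, q(\alpha,\beta), \qquad \ip{\kappa_j(\alpha x + \beta w)}{w} = \alpha \, q(\alpha,\beta)
\end{align*}
for a homogeneous polynomial $q$ of degree $j-1$ with $q(1,0) = 1$. Let $U', V \in \cU$ and $U = U' + V$. The vector $u = Ux + tVw = U'x + V(x + tw)$ lies in $\cU^n$ for all small $t$ of \emph{either} sign. For these $t$,
\begin{align*}
0 \leq [\kappa_j;u] = t \, \E \left[ q(FU, t \, FV) \, (V(Y) \, FU - U(Y) \, FV) \right] = t \, b_j(U,V) + O(t^2).
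\end{align*}
Thus $b_j(U'+V,V) = 0$. By Lemma \ref{lem:extension}, $b_j \equiv 0$ for all $\Q \in \cN$, contrary to $j > s$. This proves \eqref{eq:claim}.

The Taylor term of degree $j-1$ of the curl of $\omega$ is the curl of $\kappa_j$. If $s < \infty$, all derivatives of order $s$ of the curl therefore vanish at every $z \in O$, so $s(\omega) \leq s$. If $r < \infty$, all derivatives of order $r+1$ of $\omega$ vanish on $O$, so
\begin{align*}
\omega(x) = \sum_{j < r} \nabla p_j(x-z) + \sum_{j \leq s} \kappa_j(x-z).
\end{align*}
As $\ip{\kappa_j(x-z)}{x} = \ip{\kappa_j(x-z)}{z}$, the polynomial $\ip{\omega(x)}{x}$ has degree at most $r$. Hence $r(\omega) \leq r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement (a) implies (b) by Proposition \ref{prop:levels}.

Assume (b) and $r < \infty$. By Lemma \ref{lem:extension}, $a_{r+1}^\Q(U) \neq 0$ for some $\Q \in \cN$ and $U \in \cU$. Take a staircase $u = z + t(U,0,\ldots,0)$ with values in $S_\delta$, and let $R = \Q^u \in \cN_\nu$. By \eqref{eq:shift},
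\begin{align} \label{eq:firstcell}
a_{r+1}^{R^\nu}(\one_{B_1}) = a_{r+1}^\Q(z_1 + tU) = t^{r+1} a_{r+1}^\Q(U) \neq 0,
\end{align}
and we note that $\one_{B_1} \in \cU$. As in the proof of Lemma \ref{lem:duality}, there is a law $R'$ with residual $-c\,\sigma^R$ for some $c > 0$. The mixture $(cR + R')/(1+c)$ is auto-calibrated, so $R' \in \cN_\nu$ by (b). Passing from $R$ to $R'$ multiplies the left side of \eqref{eq:firstcell} by $-c$. This proves (c).

Assume (c). We know that $\cN \subseteq \Lev(r,s)$, and we prove the reverse inclusion. Let $\omega \in \cT_\delta$, and let $\omega_{(\varepsilon)}$ be its convolution with a smooth probability density supported in the ball of radius $\varepsilon$. This field is smooth on the open convex set of points at distance more than $\varepsilon$ from the complement of $S_\delta$. It satisfies \eqref{eq:key} there, by averaging over $z$. Lemma \ref{lem:taylor} gives
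\begin{align} \label{eq:mollified}
r(\omega_{(\varepsilon)}) \leq r \quad \text{and} \quad s(\omega_{(\varepsilon)}) \leq s.
\end{align}
Let $R \in \Lev(r,s)$ be a law on $k$ classes with forecasts in a compact subset of the interior of $S_\delta$. By Lemma \ref{lem:annihilate}, $R(\omega) = \lim_{\varepsilon \downarrow 0} R(\omega_{(\varepsilon)}) = 0$. Since $\omega \in \cT_\delta$ was arbitrary, Lemma \ref{lem:duality} shows that $R \in \cN_\nu$.

Now let $R \in \Lev(r,s)$ be any law on $k$ classes. Replace the label, with probability $t$, by a uniformly distributed one. The resulting law lies in $\Lev(r,s)$, and the previous paragraph applies to it with $\delta < t/k$. Letting $t \downarrow 0$ gives $R \in \cN_\nu$.

Finally, let $\Q \in \cD$ belong to $\Lev(r,s)$. For every frame we have $\Q^B \in \Lev(r,s)$, and hence $(\Q^B)^\nu \in \cN$. By \eqref{eq:frames} and (S3), $\Q \in \cN$. This proves (a).

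For the last assertion, note that $\cU = -\cU$ in the nominal and multivariate settings. If $r$ is even, then $a_{r+1}(-U) = -a_{r+1}(U)$, and (c) follows from Lemma \ref{lem:extension}.
\end{proof}

\begin{remark}[full calibration for continuous outcomes] \label{rem:full}
The theorem also holds for atomless forecasts on $\real^d$, now including $d = 1$, if the admissible changes are the Borel bijections and $\cU$ and the frames are as in the multivariate setting. The proof is unchanged; see the end of the proof of Lemma \ref{lem:transfer}. Borel bijections play the role of permutations of classes. In this sense, the levels are the continuous counterparts of the full notions of \citet{Resin2026}.
\end{remark}

\section{Locating extant notions in the hierarchy} \label{sec:extant}

Many checks in use are not stable. The \emph{stable version} of a check requires that $\Q^K$ pass it for every admissible $K$. For moment equations in the nominal setting, the stable version can be found by differentiation. Given a function $h$ on $\Delta \times \{1,\ldots,k\}$, let
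\begin{align} \label{eq:h}
\omega^j(x) = h(x,j) - h(x,j+1), \quad \text{so that} \quad h(x,y) - \sum_i f(i) \, h(x,i) = \ip{\omega(x)}{\chi(y) - x}.
\end{align}

\begin{theorem} \label{thm:locate}
In the nominal setting, let $h$ be continuous. The stable version of the equation $\E \, h(x,Y) = \E \sum_i f(i) \, h(x,i)$ is the level $\Lev(r(\omega),s(\omega))$, where $\omega$ is given by \eqref{eq:h} on the interior of $\Delta$. In particular, it is auto-calibration if, and only if, the curl of $\omega$ is not a polynomial.
\end{theorem}

\begin{proof}
The stable version is a two-sided stable notion, and hence a level $\Lev(r,s)$. As $\omega \in \cT_\delta$ for every $\delta$, the bounds \eqref{eq:mollified} hold. Finite-dimensional spaces of polynomials are closed under limits of distributions. In view of the degree bound in Lemma \ref{lem:annihilate}, letting $\varepsilon$ and $\delta$ tend to zero gives $r(\omega) \leq r$ and $s(\omega) \leq s$.

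Conversely, by Lemma \ref{lem:annihilate} the equation holds for all laws in $\Lev(r(\omega),s(\omega))$ with forecasts in some $S_\delta$. Adding a vanishing amount of uniform label noise extends this to the whole level. The level is stable, so it is contained in $\Lev(r,s)$, and \eqref{eq:order} gives the reverse inequalities.
\end{proof}

\begin{table}[t]
\centering
\caption{Stable versions of single equations in the nominal setting, where $\psi$ is a continuous function on $[0,1]$ and $m \geq 1$. \label{tab:locate}}
\smallskip
\footnotesize
\begin{tabular}{llcc}
\toprule
Type & Equation & $\psi$ polynomial of degree $m$ & $\psi$ not polynomial \\
\midrule
Class-wise & $\E[(\one(Y=1) - f(1)) \, \psi(f(1))] = 0$ & $\Lev(m+1,0)$ & $\Lev(\infty,0)$ \\
PIT & $\E \, \psi(Z_F) = \int_0^1 \psi$ & $\Lev(m,m)$ & $\AC$ \\
Double PIT & $\E \, \psi(F(Y)) = \E \sum_y f(y) \, \psi(F(y))$ & $\Lev(m+1,m)$ & $\AC$ \\
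\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:locate}, which is verified in Appendix \ref{app:examples}, applies the theorem to three families of checks. Here $F(y)$ is the cumulative distribution function, and $Z_F$ is the randomized probability integral transform (PIT), which is uniform between $F(Y-)$ and $F(Y)$ given $(F,Y)$. The three families run along the bottom row, the diagonal, and the adjacent diagonal of Figure \ref{fig:hierarchy}. \citet{Resin2026} show that probabilistic calibration and double PIT calibration are logically independent. The stable versions of their moment conditions, in contrast, alternate along a single chain. The probability that the outcome ranks above $m$ ensemble members, with ties broken at random, is $\E \, Z_F^m$. So the stable version of a flat rank histogram is exactly exchangeability.

Because Theorem \ref{thm:main} covers inequalities, it also applies to conservative forecasts. Even one coverage inequality leaves no room for error once it is made stable.

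\begin{proposition} \label{prop:coverage}
Consider the nominal setting, or the real-valued setting with continuous forecasts, and fix $0 < \alpha < \beta < 1$. If $\Q^K(\alpha \leq Z_F \leq \beta) \geq \beta - \alpha$ for every admissible $K$, then $\Q$ is auto-calibrated.
\end{proposition}

\begin{proof}
The set $\cN$ of such laws is a stable notion. For (S3), note that $\Q^K$ and the law of the PIT depend continuously on $\Q$, and apply the portmanteau theorem to $[\alpha,\beta]$. Fix a frame. The PIT has the same law under $R$ and $R^\nu$. Hence $\cT_\delta$ contains, for every $\delta$, the field \eqref{eq:h} for which $h(x,y)$ is the fraction of $[x_{y-1},x_y]$ that lies in $[\alpha,\beta]$.

Suppose that $r < \infty$. Wherever $\omega^1$ is smooth, \eqref{eq:key} with $u = (U,0,\ldots,0)$ gives $\partial_1^r \omega^1(z) \, a_{r+1}(U) \geq 0$. Now $\omega^1(x) = -\alpha/x_1$ if $\alpha < x_1 < x_2 < \beta$, whereas $\omega^1(x) = (\beta - \alpha)/x_1$ if $x_1 > \beta$. The derivative thus takes both signs, and $a_{r+1}$ vanishes on $\cU$ for all $\Q \in \cN$. By Lemma \ref{lem:extension}, this contradicts the definition of $r$.

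Hence $r = \infty$, and $\cN = \Lev(\infty,s)$ by Theorem \ref{thm:main}. On the region $0 < x_1 < \alpha < x_2 < \cdots < x_n < \beta$, the field is smooth and $\partial_1 \omega^2 - \partial_2 \omega^1 = 1/(x_2 - x_1)$. This is not a polynomial, so $s = \infty$ by Lemma \ref{lem:taylor}.
\end{proof}

\section{Discussion} \label{sec:discussion}

Once a two-sided notion of calibration is required to survive natural changes of the outcome, two indices describe it completely. The list is the same for three classes as for a continuous outcome in high dimensions, and examples with at most three classes tell its members apart. The much greater variety of notions in use reflects their dependence on additional structure, such as an order, a coordinate system, or an outcome observed without error.

The result limits what new diagnostics can achieve. For instance, a weakly closed system of moment equations for multivariate forecasts either depends on the coordinates or is equivalent to a level. In the latter case it is either auto-calibration or passed by one of the miscalibrated forecasts $\mathbb{B}_m$.

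Some questions remain. We have identified which stable notions are one-sided, but we have not described all of them, and Example \ref{ex:onesided} shows that a description needs continuous parameters. Notions that are not weakly closed lie outside our scope. Our statements also concern exact calibration in the population. It would be useful to know how many changes of the outcome, and how much data, are needed to detect a given departure from a level.

\appendix

\section{Additional proofs} \label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:levels}]
The quantities $a_j$ and $b_j$ are linear in $\Q$ and vanish under auto-calibration. This gives (S1), (S2), and two-sidedness, and (S4) was noted after Definition \ref{def:levels}. By the $L^1$ continuity used in Lemma \ref{lem:extension}, it suffices to impose the conditions for bounded continuous $u$ and $v$. The integrands are then bounded and continuous in $(F,Y)$, which gives (S3).

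(a) The first claim is the definition. The second holds because polynomials in the bounded variable $Fu$ are dense among its square integrable functions.

(b) Let $\rho$ be the law of $(Y,X_1,\ldots,X_m)$, and let $\bar\rho$ be its symmetrization. Since $\rho$ is symmetric in the last $m$ coordinates,
\begin{align*}
(\rho - \bar\rho)(v \otimes u^{\otimes m}) = \frac{m}{m+1} \, \E \left[ v(Y) (Fu)^m - u(Y) \, Fv \, (Fu)^{m-1} \right] = \frac{m}{m+1} \, b_m(u,v).
\end{align*}
By polarization in $u$, we have $\rho = \bar\rho$ if, and only if, $b_m \equiv 0$. Exchangeability passes to subvectors, so it implies $b_j \equiv 0$ for $j \leq m$, and then $a_j \equiv 0$ for $j \leq m$ by \eqref{eq:shift}.

(c) Either statement implies that $\rho$ is symmetric. In that case, $a_{m+1}(u)$ is the difference between the integrals of $u^{\otimes(m+1)}$ under the two symmetric laws in question, and polarization gives the claim.

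(d) By (c), $\Lev(\infty,\infty)$ implies $\E[(v(Y) - Fv) \, Fu_1 \cdots Fu_m] = 0$ for all $m \geq 0$ and all bounded $v, u_1, \ldots, u_m$. The products $Fu_1 \cdots Fu_m$ form a multiplicative class that generates the $\sigma$-algebra of $F$. The monotone class theorem gives $\E[v(Y) \mid F] = Fv$. The converse is clear.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $K$ be the staircase kernel followed by $i \mapsto \nu_i$. Then $\Q^K = (\Q^u)^\nu$ lies in $\cD$, and we must show that it lies in $\cN$. In the nominal setting $K$ is admissible.

\medskip
\noindent
\emph{Real-valued setting.} For $j = 1,\ldots,n$, there is a random variable $T_j$ with finitely many values in $[-2,2]$ such that
\begin{align*}
\Pr(T_j \geq \arctan y) = \frac{u_j(y) - c_{j-1}}{c_j - c_{j-1}} \quad \text{for all } y \in \real,
\end{align*}
because the right side is a nonincreasing, left-continuous step function with values in $[0,1]$. Independently, let $J$ equal $j$ with probability $c_j - c_{j-1}$, and let $\xi$ be uniform on $(0, t_1 - t_0]$. Put
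\begin{align*}
W_y = \arctan y + 8J - T_J \qquad \text{and} \qquad i(w) = 1 + \#\{ j \in \{1,\ldots,n\} : w > 8j \}.
\end{align*}
Since $|W_y - 8J| < 4$, we have $i(W_y) = J + \one(\arctan y > T_J)$, and so $\Pr(i(W_y) \leq j) = u_j(y)$. Hence $K(y,\cdot)$ is the law of $\theta(W_y) + \xi$, where $\theta(w) = t_{i(w)-1}$. The step function $\theta$ is a pointwise limit of strictly increasing continuous functions $\theta_m$. The kernel that sends $y$ to the law of $\theta_m(W_y) + \xi$ is admissible and converges pointwise to $K$. Now (S4), \eqref{eq:kernels}, and (S3) give $\Q^K \in \cN$.

\medskip
\noindent
\emph{Multivariate setting.} We use the following property.
\begin{quote}
($*$) Given finitely many disjoint compact cubes $C_l$ and nonempty open sets $O_l$, there is an admissible map $\varphi$ with $\varphi(C_l) \subseteq O_l$ for all $l$.
\end{quote}
Indeed, for $d \geq 2$ the diffeomorphisms act transitively on ordered tuples of distinct points \citep{Michor1994}. So one of them sends the center of each $C_l$ into $O_l$. We precede it by a diffeomorphism that contracts each cube sufficiently toward its center, acting within disjoint, slightly larger cubes.

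The kernel $K$ takes finitely many values $\rho_i$ on the sets $A_i$ of a Borel partition. Let $\mu$ be the sum of $\E \, P_F$ and the law of $Y$. For each $m \geq 1$ there are finitely many disjoint compact cubes $C_l$ of diameter at most $1/m$, with labels $i(l)$, such that
\begin{align*}
\mu(D_m) \leq 1/m, \qquad \text{where} \quad D_m = \real^d \setminus \textstyle\bigcup_l (C_l \cap A_{i(l)}).
\end{align*}
To find them, approximate each $A_i$ from inside by a compact set. Take a grid whose cell boundaries are $\mu$-null and which is so fine that no cell meets two of these compact sets. Keep the cells that meet one of them, and shrink these cells slightly.

Let $\rho_i^m \to \rho_i$ be finitely supported probability measures. Draw points $\xi_l \sim \rho_{i(l)}^m$, independently of each other and of $(F,Y)$. For each of the finitely many possible draws, use ($*$) to choose a map $\varphi_m$ that sends every $C_l$ to within distance $1/m$ of $\xi_l$. Let $F_m$ be the image of $F$ under the random map $\varphi_m$. The law of $(F_m,\varphi_m(Y))$ is a finite mixture of admissible images of $\Q$, so it lies in $\cN$ by (S2) and (S4). By (S3), it remains to show that it converges to $\Q^K$.

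Let $w$ be Lipschitz with constant $L$, and $|w| \leq 1$. Then $F_m w$ differs from $G_m = \sum_l P_F(C_l) \, w(\xi_l)$ by at most $L/m + P_F(D_m)$. Moreover,
\begin{align*}
\left| \E[G_m \mid F] - FKw \right| \leq 2 P_F(D_m) + \max_i |\rho_i^m w - \rho_i w|, \qquad \operatorname{Var}(G_m \mid F) \leq \max_l P_F(C_l).
\end{align*}
We have $\E \, P_F(D_m) \leq 1/m$, and $\max_l P_F(C_l) \to 0$ almost surely because $P_F$ has no atoms. Thus $F_m w \to FKw$ in probability. Countably many such $w$ determine weak convergence, so $F_m \to FK$ in probability.

On the event $Y \notin D_m$, the conditional mean $\E[w(\varphi_m(Y)) \mid F,Y]$ differs from $Kw(Y)$ by at most $L/m + \max_i |\rho_i^m w - \rho_i w|$. Hence $\E[\Psi(FK) \, w(\varphi_m(Y))] \to \E[\Psi(FK) \, Kw(Y)]$ for every bounded continuous $\Psi$. So the law of $(FK,\varphi_m(Y))$ converges to $\Q^K$, and by Slutsky's lemma the same is true for $(F_m,\varphi_m(Y))$.

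For Remark \ref{rem:full}, note that ($*$) holds for Borel bijections in every dimension. Map the $C_l$ affinely onto disjoint cubes in the sets $O_l$, and match the two complements by the Borel isomorphism theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (a) follows from Theorem \ref{thm:main} and Examples \ref{ex:A} and \ref{ex:B}. In part (b), the hypothesis gives $a_j(\one_{B_1}) = 0$ for all $j$ and all laws in $\cN$. If $r$ were finite, this would contradict \eqref{eq:firstcell}, whose derivation did not use two-sidedness. So $r = \infty$ and the theorem applies. In part (c), either $r \geq 1$, or $r = 0$ is even and $\cN = \Lev(0,0)$.

For part (d), note that $a_j$ and $b_j$ are determined by the law of $(Y,X_1,\ldots,X_j)$. This settles the case $r \leq m$. For $r > m$, consider two classes and write $p = f(1)$. Under the first law, $p$ has the uniform density $\pi$ on $[1/4,3/4]$ and the forecast is auto-calibrated. Under the second, $p$ has density $\pi' = \pi + \varepsilon P$, where $P$ is the Legendre polynomial of degree $m+1$ on this interval and $\varepsilon > 0$ is small, and $g(1) = p \, \pi(p)/\pi'(p)$. The two laws agree on the event $Y = 1$, and they have the same moments of $p$ up to order $m$. So they induce the same law of $(Y,X_1,\ldots,X_m)$. But under the second law $a_{m+1}(\one_{\{1\}}) = -\varepsilon \int p^{m+1} P(p) \, \mathrm{d}p \neq 0$, so only the first lies in $\Lev(r,s)$.
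\end{proof}

\section{Proofs of the claims in the examples and the table} \label{app:examples}

For a polynomial $P$, the quantity $\E[(-1)^I P(I)]$ is a nonzero multiple of an $m$th finite difference of $P$. It vanishes if $\deg P < m$ and is nonzero if $\deg P = m$.

\paragraph{Example \ref{ex:A}.}
Direct calculation gives $a_j(u) = (u(1) - u(2)) \, M_j$ and $b_j(u,v) = (v(1)u(2) - u(1)v(2)) \, M_j$, where $M_j = \E[(-1)^I (Fu)^{j-1}]/(m+2)$. As $Fu$ is affine in $I$, both vanish for $j \leq m$, whereas $a_{m+1}(\one_{\{1\}}) \neq 0$.

\paragraph{Example \ref{ex:B}.}
The vector $g$ is a probability vector, because $(m+6) \, g(i) \geq 2 - \sqrt{2}$ for $i = 1,2$ and $(m+6)(g(1) + g(2)) \leq I + 6$. Given $(I,\Theta)$, the mean of $u(Y) - Fu$ is $(-1)^I \, \partial (Fu)/\partial\Theta$. Integration over $\Theta$ shows that $a_j \equiv 0$ for all $j$. By Green's theorem,
\begin{align*}
b_j(u,v) = \frac{(j+1) \, D}{2\pi} \, \E \left[ (-1)^I \int_{\Omega_I} (Fu)^{j-1} \, \mathrm{d}f(1) \, \mathrm{d}f(2) \right],
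\end{align*}
where $\Omega_I$ is the disc enclosed by the circle of forecasts, and $D$ is the constant Jacobian of $(Fu,Fv)$ with respect to $(f(1),f(2))$. The integral is a polynomial in $I$ of degree at most $j-1$, so $b_j \equiv 0$ for $j \leq m$. For $u = \one_{\{1\}}$ and $v = \one_{\{2\}}$, the degree is exactly $j-1$ and $D = 1$, so $b_{m+1}(u,v) \neq 0$.

\paragraph{Example \ref{ex:onesided}.}
Stability follows as in Proposition \ref{prop:levels}. Let $W$ be uniform on the unit circle, and let $W^\perp$ be its rotation by a right angle. For $\gamma > 0$ and small $\varepsilon > 0$, consider three classes with
\begin{align*}
(f(1),f(2)) = (1/3,1/3) + \varepsilon W, \qquad (g(1),g(2)) = (f(1),f(2)) + \varepsilon (W + \gamma W^\perp).
\end{align*}
With $\lambda_u = (u(1) - u(3), u(2) - u(3))$, we find $a_2(u) = \varepsilon^2 |\lambda_u|^2/2$ and $|b_1(u,v)| = \varepsilon^2 \gamma \, |\det(\lambda_u,\lambda_v)|$. So this law satisfies the notion with parameter $c$ if, and only if, $\gamma \leq c$.

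\paragraph{Table \ref{tab:locate}.}
In the first row, $\omega = (\psi(x_1),0,\ldots,0)$ has no curl, and $\ip{\omega(x)}{x} = x_1 \psi(x_1)$.

In the second row, $h(x,y) = \int_0^1 \psi(x_{y-1} + t f(y)) \, \mathrm{d}t$, and
\begin{align*}
\partial_1 \omega^2 - \partial_2 \omega^1 = (\partial_1 + \partial_2) \, h(x,2) = \frac{\psi(x_2) - \psi(x_1)}{x_2 - x_1}, \qquad \ip{\omega(x)}{x} = \int_0^1 \psi - h(x,k).
\end{align*}

In the third row, $\omega^j = \psi(x_j) - \psi(x_{j+1})$, so $\partial_1 \omega^2 - \partial_2 \omega^1 = \psi'(x_2)$.

In the last two rows, the stated entry of the curl is a polynomial only if $\psi$ is. If $\psi$ has degree $m \geq 1$, this entry has degree $m-1$ and $\omega$ has degree at most $m$, so $s(\omega) = m$. The degree of $\ip{\omega(x)}{x}$ is then $m$ in the second row. In the third row it is $m+1$, because the monomial $x_1^{m+1}$ occurs.

\end{document}
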